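# Online Subset Selection with the Optimal Approximation Curve and Vanishing Augmented Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner picks $k$ of $N$ elements on each of $T$ rounds, and only then sees the reward function, whose values lie in $[0,M]$. Let $c=k/N$. For $\alpha$-admissible rewards, the SCore policy of Sahoo, Chaudhary, Mukhopadhyay and Sinha earns a $c/\alpha$ fraction of the reward of the whole ground set, up to an *augmented regret* of $4M\sqrt{kT\ln(N/k)}$. We give a polynomial-time policy, Blend, whose augmented regret is at most $M/\sqrt T$. For monotone submodular rewards, the same policy raises the fraction $c$ to an explicit value $V_c(\theta)$, where $\theta$ is the fraction earned by the best fixed $k$-set. We prove that, for each fixed $c$, polynomially many value queries cannot improve this curve at any point. In particular, Blend has sublinear static regret at the ratio $1-(1-c)^{1/c}$ for $c\le 1/2$, and at the ratio $1-\frac{1-c}{1+2\sqrt{c(1-c)}}$ for $c\ge1/2$. To our knowledge these ratios were previously attained only offline, and for $c<1/2$ the curve is new even offline.

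## 1 Introduction

In online subset selection, a policy chooses a $k$-set $S_t\subseteq[N]$ on round $t$ and earns $f_t(S_t)$. Two benchmarks have been used for its cumulative reward:
$$\mathsf{OPT}=\max_{|O|=k}\sum_{t=1}^Tf_t(O),\qquad \mathsf{ALL}=\sum_{t=1}^Tf_t([N]).$$
For monotone submodular rewards, Streeter and Golovin (2008) earn $(1-1/e)\mathsf{OPT}$ up to a sublinear term. The main theorem of Sahoo et al. (2022) concerns the second benchmark. With $c=k/N$, their SCore policy satisfies
$$\frac c\alpha\,\mathsf{ALL}-\sum_{t=1}^T\mathbb E f_t(S_t)\le 4M\sqrt{kT\ln (N/k)}\tag{1}$$
for $\alpha$-admissible rewards. The left side is the *$\alpha$-augmented regret*. Submodular functions are $1$-admissible, so (1) gives the static ratio $c$, which beats $1-1/e$ for large $c$.

More is known offline. Following Filmus, Schwartz and Smal (2025), Feldman and Kuhnle (2025) showed that the best ratio attainable with polynomially many value queries is
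$$\rho_c=\begin{cases}1-(1-c)^{1/c},&c\le 1/2,\\[2pt] 1-\dfrac{1-c}{1+2\sqrt{c(1-c)}},&c\ge 1/2.\end{cases}$$
We determine how much an efficient online policy can earn as a function of both benchmarks together.

### Our Contributions

1. Section 3 constructs a linear proxy for a monotone submodular function that accounts for $\mathsf{OPT}$ and $\mathsf{ALL}$ at once (Theorem 4). It takes the place of the core vector in SCore.
2. Section 4 turns the proxy into a near-linear-time online policy with ratio $\rho_c$ and half the additive term of (1) (Theorem 6).
3. Our main result, Theorem 7, gives one policy with two guarantees. Its augmented regret is at most $M/\sqrt T$ for all admissible rewards. For monotone submodular rewards it earns $V_c(\theta)\,\mathsf{ALL}$ up to a sublinear term, where $\theta=\mathsf{OPT}/\mathsf{ALL}$ and $V_c$ is defined in (5).
4. Theorem 8 shows that $V_c(\theta)$ is optimal for every $c$ and $\theta$. Theorem 9 shows that, for fixed $c$, an additive term of order $\sqrt{NT}$ is unavoidable.

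**Table 1.** Guarantees for monotone submodular rewards with $M=1$.

| Policy | Benchmark | Additive term | Queries per round |
|---|---|---|---|
| Streeter and Golovin (2008) | $(1-1/e)\mathsf{OPT}$ | $O(\sqrt{kT\ln N})$ | $O(Nk)$ |
| Harvey et al. (2020) | $(1-1/e-\epsilon)\mathsf{OPT}$ | $O(\sqrt{kT\ln (N/k)})$ | polynomial |
| SCore | $c\,\mathsf{ALL}$ | $4\sqrt{kT\ln(N/k)}$ | $O(N)$ |
| **Theorem 6**, tuned $\lambda$ | $\rho_c\mathsf{OPT}+\lambda c(\mathsf{ALL}-\mathsf{OPT})$ | $2\sqrt{kT\ln(N/k)}$ | $3N+3$ |
| **Theorem 7** | $V_c(\theta)\mathsf{ALL}$ (optimal) | $2\sqrt{kT\ln(N/k)}+5\sqrt{T\ln(T+1)}$ | $O(N\sqrt T)$ |

## 2 Preliminaries

Throughout, $1\le k<N$. The rewards $f_t:2^{[N]}\to[0,M]$ satisfy $f_t(\emptyset)=0$ and are fixed before play. We assume $\mathsf{ALL}>0$. After playing $S_t$, the learner may query $f_t$ on arbitrary sets. Running times count operations on real numbers.

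A function $f$ is *$\alpha$-admissible* if some $g\in\mathbb R^N$ has $\sum_ig_i=f([N])$ and $\sum_{i\in S}g_i\le\alpha f(S)$ for every $S$. We write $\mathbf 1_O$ for the indicator vector of $O$, and $\Delta_k^N=\{w\in[0,1]^N:\sum_iw_i=k\}$.

The multilinear extension of $f$ is $F(x)=\mathbb Ef(R)$, where $R$ contains each $i$ independently with probability $x_i$. For monotone submodular $f$ we use three standard facts (Calinescu et al., 2011).

* **(F1)** If $x\le y$, then $\nabla F(x)\ge\nabla F(y)\ge0$.
* **(F2)** $F$ is concave along nonnegative directions and convex along the directions $e_i-e_j$.
* **(F3)** The vector $\big(f(R\cup\{i\})-f(R\setminus\{i\})\big)_i$ lies in $[0,M]^N$, has mean $\nabla F(x)$, and costs $N+1$ queries.

The next two lemmas are also standard.

**Lemma 1 (Randomized pipage rounding).** *Given $z\in\Delta_k^N$, one can sample a $k$-set $S$ in $O(N)$ time, without queries, such that $\mathbb Ef(S)\ge F(z)$ for every monotone submodular $f$.*

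*Proof.* While two coordinates $i,j$ are fractional, move along $e_i-e_j$ or $e_j-e_i$ until one of them is integral. Choose the direction at random so that the mean displacement is zero. By (F2), the expectation of $F$ does not decrease. After at most $N$ steps the vector is integral. ∎

By (F2), $F(c\mathbf 1)\ge cf([N])$. So Lemma 1 shows that $\theta=\mathsf{OPT}/\mathsf{ALL}\in[c,1]$ for monotone submodular rewards.

Let $D(u\|w)=\sum_i(u_i\ln(u_i/w_i)-u_i+w_i)$. Entropic mirror ascent starts at $w_1=c\mathbf 1$ and, on receiving $\hat v_t$, sets
$$\tilde w_{t+1,i}=w_{t,i}e^{\eta\hat v_{t,i}},\qquad w_{t+1}=\arg\min_{w\in\Delta_k^N}D(w\|\tilde w_{t+1}).\tag{2}$$
The minimizer rescales $\tilde w_{t+1}$ and caps its coordinates at $1$. It is found by sorting.

**Lemma 2.** *If $\hat v_t\in[0,M]^N$ for all $t$ and $\eta M\le1$, then every $k$-set $O$ satisfies*
$$\sum_t\langle\hat v_t,\mathbf 1_O-w_t\rangle\le\frac{k\ln(N/k)}\eta+\eta M\sum_t\langle\hat v_t,w_t\rangle .$$

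*Proof.* The Pythagorean inequality for $D$ and the bound $e^y-1\le y+y^2$ on $[0,1]$ give
$$D(\mathbf 1_O\|w_{t+1})\le D(\mathbf 1_O\|\tilde w_{t+1})\le D(\mathbf 1_O\|w_t)-\eta\langle\hat v_t,\mathbf 1_O-w_t\rangle+\eta^2M\langle\hat v_t,w_t\rangle.$$
Sum over $t$ and use $D(\mathbf 1_O\|w_1)=k\ln(N/k)$. ∎

## 3 Linear Proxies and the Approximation Curve

Our policy learns a vector $w\in\Delta_k^N$, but it rounds the blend $\lambda c\mathbf 1+(1-\lambda)w$. The following definition says what the linear learner must be fed.

**Definition 3 (Proxy).** Fix a monotone submodular $f$ with $f(\emptyset)=0$ and a point $w\in[0,1]^N$. Let $b,\gamma\ge0$ with $b+\gamma\le1$, and put $z=b\mathbf 1+\gamma w$. A vector $v\ge 0$ is a *$\sigma$-proxy at $(b,\gamma)$* if $\langle v,w\rangle\le F(z)$ and
$$F(z)+\langle v,\mathbf 1_O-w\rangle\ \ge\ (1-\sigma)f(O)+b\big(f([N])-f(O)\big)\qquad\text{for all }O\subseteq[N].\tag{3}$$

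For $\lambda\in(0,1]$ and real $s\ge1$, define
$$\sigma(\lambda,s)=\Big(1-\lambda c-\frac{1-\lambda}s\Big)^s,\qquad \sigma^*(\lambda)=\sup_{s\in\{1\}\cup[2,\infty)}\sigma(\lambda,s).\tag{4}$$

**Theorem 4 (Existence of proxies).** *Let $\lambda\in(0,1]$ and $w\in[0,1]^N$. Every monotone submodular $f:2^{[N]}\to[0,M]$ with $f(\emptyset)=0$ has a $\sigma^*(\lambda)$-proxy $v$ at $(\lambda c,1-\lambda)$. A random vector $\hat v\in[0,M]^N$ with mean $v$ can be computed with $3N+3$ queries and $O(N)$ further operations.*

Appendix A gives the construction and the proof. The theorem leads to the curve
$$V_c(\theta)=\sup_{0<\lambda\le1}\Big\{(1-\sigma^*(\lambda))\,\theta+\lambda c\,(1-\theta)\Big\},\qquad\theta\in[c,1].\tag{5}$$
To describe it, set
$$p=\frac{\sqrt c}{\sqrt c+\sqrt{1-c}},\qquad q=1-p,\qquad\lambda_\star=1-2pq,\qquad\lambda_0=1+\frac{1-c}c\ln(1-c).$$
Let $\theta_0=c/(c+q(1-2c))$ if $c<1/2$, and $\theta_0=1$ otherwise. Note that $\lambda_\star c=p^2$, and that $\rho_c=1-q^2$ for $c\ge1/2$.

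**Proposition 5 (Shape of the curve).**

1. *We have $\sigma^*(\lambda_\star)=q^2$. Hence $V_c(\theta)\ge c+2pq(\theta-c)$, and equality holds if $c\ge1/2$.*
2. *If $c\le1/2$, then $\sigma^*(\lambda_0)=(1-c)^{1/c}$. For every $c$, $V_c(1)=\rho_c$ and $V_c(\theta)\ge\rho_c\theta$.*
3. *If $c<1/2$ and $\theta_0<\theta<1$, then $V_c(\theta)>\max\{\rho_c\theta,\ c+2pq(\theta-c)\}$.*

The proof is in Appendix B.

**Discussion.** Blending with the uniform vector and the expression $\sigma(\lambda,s)$ both come from Filmus et al. (2025), who use them to round the Maximum Coverage LP. There $s$ is the number of sets covering an element, so it is an integer. For general submodular functions, Theorems 4 and 8 show that the right range is $\{1\}\cup[2,\infty)$. Much of the work in Theorem 4 goes into excluding $1<s<2$ while keeping the full coefficient $b$ in (3).

## 4 Blend: an Optimal Online Subset Selection Policy

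We begin with a fixed blending rate.

> **Algorithm 1: Blend($\lambda$)**
>
> Set $w_1=c\mathbf 1$ and $\eta=M^{-1}\sqrt{k\ln(N/k)/T}$. On round $t$:
> 1. Put $z_t=\lambda c\mathbf 1+(1-\lambda)w_t\in\Delta_k^N$.
> 2. Round $z_t$ by Lemma 1 and play the resulting set $S_t$.
> 3. Compute the estimate $\hat v_t$ of Theorem 4 for $f_t$ and $w_t$.
> 4. Obtain $w_{t+1}$ from (2).

A round takes $O(N\log N)$ operations and at most $3N+3$ queries.

**Theorem 6 (Fixed blending rate).** *For monotone submodular rewards and any $\lambda\in(0,1]$, Blend($\lambda$) satisfies*
$$\sum_t\mathbb Ef_t(S_t)\ge(1-\sigma^*(\lambda))\,\mathsf{OPT}+\lambda c\,(\mathsf{ALL}-\mathsf{OPT})-2M\sqrt{kT\ln(N/k)} .$$
*The coefficient $1-\sigma^*(\lambda)$ equals $\rho_c$ if we take $\lambda=\lambda_0$ for $c\le1/2$ and $\lambda=\lambda_\star$ for $c\ge1/2$.*

*Proof.* If $\eta M>1$, the right side is negative. Otherwise, let $O$ attain $\mathsf{OPT}$ and let $v_t$ be the proxy for $f_t$ and $w_t$. Given the earlier rounds, $\hat v_t$ has mean $v_t$. Also $\langle v_t,w_t\rangle\le F_t(z_t)\le M$. Lemma 2 therefore gives
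$$\mathbb E\sum_t\langle v_t,\mathbf 1_O-w_t\rangle\le\frac{k\ln(N/k)}\eta+\eta M^2T=2M\sqrt{kT\ln(N/k)}.$$
Sum (3) over $t$, take expectations, and use $\mathbb Ef_t(S_t)\ge\mathbb EF_t(z_t)$. The last claim follows from Proposition 5. ∎

**Note.** At $\lambda=\lambda_\star$ the benchmark equals $c\,\mathsf{ALL}+2pq(\mathsf{OPT}-c\,\mathsf{ALL})$. For submodular rewards, this choice already improves both the benchmark and the additive term of (1), at the same order of cost as SCore.

The best $\lambda$ depends on $\theta$, which is unknown in advance. We therefore run a grid of rates and combine them by a multiplicative update that favors one default expert. This update is due to Even-Dar et al. (2008); see also Sani et al. (2014). Our default expert is the uniformly random $k$-set.

> **Algorithm 2: Blend**
>
> Let $L=\lceil\sqrt T\rceil$, $H=2\ln(T+1)$ and $\varepsilon=\sqrt{H/T}$. If $\varepsilon>1/2$, always play a uniformly random $k$-set. Otherwise set $W_1^0=1$ and $W_1^j=1/(LT)$ for $1\le j\le L$. On round $t$:
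> 1. Let $S_t^0$ be a uniformly random $k$-set. For $j\ge1$, let $S_t^j$ be the set proposed by a copy of Blend($j/L$).
> 2. Play $S_t=S_t^j$ with probability proportional to $W_t^j$.
> 3. Update every copy using $f_t$.
> 4. With $R_t^j=f_t(S_t^j)/M$, set $W_{t+1}^j=W_t^j\big(1+\varepsilon(R_t^j-R_t^0)\big)$.

These steps are well defined for arbitrary rewards, and they need neither $\alpha$ nor a core vector.

**Theorem 7 (Main theorem).** *Blend makes $O(N\sqrt T)$ queries per round and has both of the following guarantees.*

**(a)** *For every $\alpha\geq 1$ and every sequence of $\alpha$-admissible rewards,*
$$\frac{k}{N\alpha}\sum_tf_t([N])-\sum_t\mathbb Ef_t(S_t)\le\frac M{\sqrt T}.$$

**(b)** *For every sequence of monotone submodular rewards, with $\theta=\mathsf{OPT}/\mathsf{ALL}$,*
$$V_c(\theta)\sum_tf_t([N])-\sum_t\mathbb Ef_t(S_t)\le2M\sqrt{kT\ln(N/k)}+5M\sqrt{T\ln(T+1)} .$$

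*Proof.* If $g_t$ witnesses that $f_t$ is $\alpha$-admissible, a uniformly random $k$-set satisfies
$$\mathbb Ef_t(S_t^0)\ge\frac1\alpha\,\mathbb E\sum_{i\in S_t^0}g_{t,i}=\frac c\alpha f_t([N]).\tag{6}$$
If $\varepsilon>1/2$, this proves (a), and (b) holds because $V_c\le1$ and $T<2\sqrt{HT}$.

Now let $\varepsilon\le1/2$. Put $Z_t=\sum_jW_t^j$ and $\bar R_t=\sum_jW_t^jR_t^j/Z_t$, so that $\mathbb Ef_t(S_t)=M\,\mathbb E\bar R_t$. Since $Z_{t+1}=Z_t(1+\varepsilon(\bar R_t-R_t^0))$, every $j$ satisfies
$$\varepsilon\sum_t(\bar R_t-R_t^0)\ge\ln\frac{Z_{T+1}}{Z_1}\ge\ln\frac{W_{T+1}^j}{1+1/T}.\tag{7}$$
For $j=0$ we have $W_{T+1}^0=1$. Hence $\sum_t(\bar R_t-R_t^0)\ge-1/(\varepsilon T)\ge-1/\sqrt T$. Together with (6), this proves (a).

For $j\ge1$, use $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, and $\ln(L(T+1))\le H$. Then (7) gives
$$\sum_t(\bar R_t-R_t^j)\ge-H/\varepsilon-\varepsilon T=-2\sqrt{HT}.\tag{8}$$
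Fix $\lambda\in(0,1]$ and take $j=\lceil\lambda L\rceil$. For every $s\ge1$,
$$\partial_\lambda\sigma(\lambda,s)=(1-cs)\Big(1-\lambda c-\frac{1-\lambda}s\Big)^{s-1}\le1,\tag{9}$$
so $\sigma^*(j/L)\le\sigma^*(\lambda)+1/L$. Replacing $\lambda$ by $j/L$ therefore lowers the benchmark of Theorem 6 by at most $\mathsf{OPT}/L\le M\sqrt T$.

The run of copy $j$ does not depend on which set is played, so Theorem 6 applies to it. Combine this with (8) and take the supremum over $\lambda$. Part (b) follows because $\sqrt T+2\sqrt{HT}\le5\sqrt{T\ln(T+1)}$. ∎

**Discussion.** Part (a) alone is easy: by (6), uniform sampling has nonpositive augmented regret without learning anything. The content of the theorem is that one can keep essentially that guarantee on every admissible sequence while attaining the optimal benchmark on submodular ones.

### 4.1 Comparison with Earlier Guarantees

Since $V_c(\theta)\mathsf{ALL}\ge\rho_c\mathsf{OPT}$, Theorems 6 and 7 improve the online static ratio at every fixed density.

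| $c$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $\max\{1-1/e,\ c\}$ | 0.632 | 0.632 | 0.632 | 0.750 | 0.900 |
| $\rho_c$ | 0.651 | 0.684 | 0.750 | 0.866 | 0.938 |

These comparisons hold $c$ fixed as $N$ grows. For $k<\sqrt N$, the finite-$k$ greedy ratio $1-(1-1/k)^k$ is larger than $\rho_c$.

Offline, we regard two lower bounds on the curve as known. One is $\rho_c\theta$. The other is $c+2pq(\theta-c)$, which underlies the continuous double greedy analysis of Buchbinder et al. (2014). By Proposition 5(3), $V_c$ is strictly above both on a whole interval for every $c<1/2$.

For example, let $c=1/4$ and $\theta=0.6$. As fractions of $\mathsf{ALL}$, SCore guarantees $0.25$, the ratio $1-1/e$ gives less than $0.380$, and both offline bounds are below $0.413$. Taking $\lambda=\lambda_0$ in (5) already gives $V_c(\theta)>0.423$.

### 4.2 Lower Bounds

**Theorem 8 (The curve is optimal).** *Let $m=\min\{k,N-k\}$, $\theta\in[c,1]$ and $\delta\in(0,1)$. For every randomized policy making at most $Q$ queries in total, there is a monotone submodular $f$ with $f(\emptyset)=0$, $f([N])=1$ and $\max_{|O|=k}f(O)\ge\theta-\delta$ such that, on the constant sequence $f_t=f$,*
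$$\frac1T\sum_t\mathbb Ef(S_t)\le V_c(\theta)+\frac1m+(Q+T)e^{-m\delta^2/2}.$$

Appendix C contains the proof. To interpret the bound, fix a rational $c$ and a continuous nondecreasing function $U$. Suppose that a policy with $\mathrm{poly}(N,T)$ queries always earns $U(\theta)\mathsf{ALL}-M\,\mathrm{poly}(N)\,T^{1-\Omega(1)}$. Take $T$ to be a large enough polynomial in $N$, let $N\to\infty$, and then let $\delta\to0$. Theorem 8 gives $U\le V_c$ on all of $[c,1]$.

**Theorem 9 (The additive term).** *Let $T\ge N/2$. For every policy, regardless of its running time, there are monotone linear rewards with $M=1$ such that*
$$V_c(\theta)\,\mathsf{ALL}-\sum_t\mathbb Ef_t(S_t)\ge\tfrac13\big(c(1-c)\big)^{3/2}\sqrt{NT}.$$

The proof is in Appendix D. Thus, for $N/2\le T\le e^N$, the additive term in Theorem 7(b) is optimal up to a factor depending only on $c$.

## 5 Related Works

### 5.1 Online Set Function Maximization

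Harvey et al. (2020) sharpened the regret bound of Streeter and Golovin (2008) by using first-order bounds for the linear learner. Our condition $\langle v,w\rangle\le F(z)$ exploits the same idea. Ratios above $1-1/e$ are available online for restricted rewards, such as those of bounded curvature (Harvey et al., 2020) and certain threshold potentials (Si Salem et al., 2024). The recent bandit results of Nikolaou and Terzi (2026) and Quinn and Aggarwal (2026) for monotone rewards under a cardinality constraint are stated at the ratio $1-1/e$.

### 5.2 Density-Dependent Approximation

Filmus et al. (2025) derived the offline ratio $1-(1-c)^{1/c}$ from the measured continuous greedy algorithm of Feldman, Naor and Schwartz (2011). Their hardness bound equals $\rho_c$ when $1/c$ is an integer or $c\ge1/2$. Feldman and Kuhnle (2025, Theorems 4.6 and 4.7) closed the remaining gaps, using continuous double greedy for $c\ge1/2$ and new hard instances for $c\le1/2$.

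The case $\theta=1$ of Theorem 8 is therefore due to these authors, up to the form of the error terms. Our proof for general $\theta$ hides a planted set by smoothing, in the manner of Vondrák (2013).

### 5.3 Linearization

Inequality (3) is a two-benchmark version of the upper-linearizability of Pedramfar and Aggarwal (2024). Its proof has two steps.

Lemma 10 is an asymmetric form of the three-line inequality of Ene and Nguyen (2026, Lemma 3.1), obtained independently by Quinn and Aggarwal (2026). That inequality is the case $(b,\gamma)=(1/4,1/2)$, and we follow its proof. Asymmetric weights for double greedy go back to Buchbinder et al. (2014).

Lemma 11 uses the differential inequality of measured continuous greedy. The new ingredient is a path that stays affine in $w$. It can start where Lemma 10 ends, and it loses nothing in the coefficient of $f([N])$.

## 6 Concluding Remarks and Open Problems

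For monotone submodular rewards at fixed density, $V_c$ describes exactly what polynomially many queries can earn against the static and augmented benchmarks together. It is attained online, with vanishing augmented regret on all admissible rewards.

Three questions remain open. First, can the whole curve be attained with $O(N)$ queries per round when $c<1/2$ and $\theta$ is unknown? Second, can it be attained with bandit feedback? Third, what is the corresponding curve for weakly submodular rewards?

## Appendix A. Proof of Theorem 4

Fix $f$ and $w$. For a set $O$, write $o=\mathbf 1_O$. The first lemma produces a proxy in a restricted range of parameters, and the second transports it to the remaining ones.

**Lemma 10.** *Let $b,\gamma\ge0$ satisfy $b+\gamma\le1$ and $(b+\gamma/2)^2\le b$. With $z=b\mathbf 1+\gamma w$, define*
$$a=\int_0^1\nabla F(rz)\,dr,\qquad d=\int_0^1\nabla F\big(rz+(1-r)\mathbf 1\big)\,dr,\qquad v_i=\gamma\big[(1-z_i)a_i+z_id_i\big].$$
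*Then $v$ is a $(1-b-\gamma)$-proxy at $(b,\gamma)$.*

*Proof.* By (F1), $a\ge d\ge0$. Integrating along the two segments gives
$$F(z)=\langle a,z\rangle,\qquad f([N])-F(z)=\langle d,\mathbf 1-z\rangle.$$
Since $0\le v\le\gamma a$ and $\gamma w\le z$, we get $\langle v,w\rangle\le F(z)$.

Next, $rz\le rz+(1-r)o\le rz+(1-r)\mathbf 1$. So (F1) gives
$$f(O)-F(z)=\int_0^1\big\langle\nabla F(rz+(1-r)o),\,o-z\big\rangle dr\le\sum_i\big[o_i(1-z_i)a_i-(1-o_i)z_id_i\big].$$
Multiplying by $\gamma$ yields $\gamma(f(O)-F(z))\le\langle v,o\rangle-\gamma\langle d,z\rangle$. Therefore
$$\gamma f(O)+bf([N])-F(z)-\langle v,o-w\rangle\le\langle v,w\rangle-\gamma\langle d,z\rangle+b\langle d,\mathbf 1-z\rangle-(1-b-\gamma)\langle a,z\rangle.$$
After substituting $\gamma w_i=z_i-b$, the right side becomes
$$-\sum_i(a_i-d_i)\big(z_i^2-(2b+\gamma)z_i+b\big).$$
Each quadratic is at least $b-(b+\gamma/2)^2\ge0$, so this expression is nonpositive. This is (3) with $\sigma=1-b-\gamma$. ∎

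For the second lemma, fix $\omega\in(0,1]$, $\mu_0>0$ and $\kappa_0,\tau\ge0$. For $r\in[0,\tau]$, define
$$\mu=\mu_0e^{-\omega r},\qquad\kappa=\kappa_0+r,\qquad b(r)=1-\mu(1+\kappa\omega),\qquad\gamma(r)=\mu\kappa,$$
$$x(r)=b(r)\mathbf 1+\gamma(r)w,\qquad B(r)=b(r)+b'(r),\qquad u_i(r)=\big(1-\max\{x_i(r),B(r)\}\big)\,\partial_iF(x(r)).$$

**Lemma 11.** *Suppose $b(0)\ge0$ and $b(\tau)+\gamma(\tau)\le1$. If $v^0$ is a $\sigma_0$-proxy at $(b(0),\gamma(0))$, then*
$$v=e^{-\tau}v^0+\int_0^\tau e^{r-\tau}u(r)\,dr$$
*is a $\sigma_0e^{-\tau}$-proxy at $(b(\tau),\gamma(\tau))$.*

*Proof.* We first check the ranges. Since $b'=\mu\kappa\omega^2\ge0$, we have $b(r)\ge0$ and
$$0\le B=1-\mu\big(1+\kappa\omega(1-\omega)\big)\le1.$$
The quantity $1-b-\gamma=\mu(1-\kappa(1-\omega))$ is nonnegative at $r=\tau$, hence at every earlier time. Thus $x(r)\in[0,1]^N$ and $u(r)\ge0$.

Write $x_i=1-\mu(1-\kappa(w_i-\omega))$. Then
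$$x_i'-w_i(1-x_i)=\mu\kappa(w_i-\omega)^2\ge0,$$
$$x_i'-w_i(1-x_i)-(1-w_i)(B-x_i)=\mu\kappa(1-\omega)^2w_i\ge0.$$
The first identity is direct differentiation. In the second, the left side equals $x_i'+x_i-w_i-(1-w_i)B$, which is affine in $w_i$. It vanishes at $w_i=0$, and the first identity gives its value at $w_i=1$.

Put $h_i=\max\{B-x_i,0\}$, so that $u_i=(1-x_i-h_i)\,\partial_iF(x)$. Together, the two inequalities say that $x_i'\ge h_i+w_i(1-x_i-h_i)$. Since $\nabla F\ge0$,
$$\frac d{dr}F(x)\ge\langle\nabla F(x),h\rangle+\langle u,w\rangle.\tag{10}$$
In particular, $\langle v,w\rangle\le F(x(0))+\int_0^\tau\langle u,w\rangle\,dr\le F(x(\tau))$.

It remains to prove (3). Let $\Gamma=f([N])-f(O)$ and $y_i=x_i+h_i+o_i(1-x_i-h_i)$. Then $y\in[0,1]^N$, $y\ge x$ and $y\ge(1-B)o+B\mathbf 1$. Monotonicity and two uses of (F2) give
$$f(O)+B\Gamma\le F\big((1-B)o+B\mathbf 1\big)\le F(y)\le F(x)+\langle\nabla F(x),h\rangle+\langle u,o\rangle.$$
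Combining this with (10),
$$f(O)+(b+b')\Gamma\le F(x)+\frac d{dr}F(x)+\langle u,o-w\rangle.$$
Multiply by $e^{r-\tau}$ and integrate over $[0,\tau]$:
$$(1-e^{-\tau})f(O)+\big(b(\tau)-e^{-\tau}b(0)\big)\Gamma\le F(x(\tau))-e^{-\tau}F(x(0))+\langle v-e^{-\tau}v^0,o-w\rangle.$$
Adding $e^{-\tau}$ times inequality (3) for $v^0$ completes the proof. ∎

**Proof of Theorem 4.** Let $b=\lambda c$ and $\gamma=1-\lambda$. The function $\ell(\omega)=1-b-\gamma\omega$ maps $[0,1]$ into $(0,1)$. Write $\bar\ell=\ell(1/2)$. Since $f(O)\ge0$, it suffices to construct a $\sigma(\lambda,s)$-proxy for some $s\in\{1\}\cup[2,\infty)$.

*Case 1: $\gamma/\bar\ell\le2(1-\bar\ell)$.* This condition is equivalent to $(b+\gamma/2)^2\le b$. Lemma 10 gives a $\sigma(\lambda,1)$-proxy. We set $\tau=0$ in this case.

*Case 2: $2(1-\bar\ell)<\gamma/\bar\ell\le2\ln(1/\bar\ell)$.* By continuity, some $\mu_0\in[\bar\ell,1]$ satisfies
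$$2(1-\mu_0)+2\ln(\mu_0/\bar\ell)=\gamma/\bar\ell.$$
Take $\omega=1/2$, $\kappa_0=2(1-\mu_0)$ and $\tau=2\ln(\mu_0/\bar\ell)$. Then $b(0)=(1-\mu_0)^2$ and $\gamma(0)=2\mu_0(1-\mu_0)$, so Lemma 10 gives a $\mu_0^2$-proxy at time $0$. At time $\tau$ we have $\mu=\bar\ell$ and $\kappa=\gamma/\bar\ell$, so $(b(\tau),\gamma(\tau))=(b,\gamma)$. Lemma 11 gives a proxy with parameter $\mu_0^2e^{-\tau}=\bar\ell^{\,2}=\sigma(\lambda,2)$.

*Case 3: $\gamma/\bar\ell>2\ln(1/\bar\ell)$.* The function $\gamma\omega/\ell(\omega)+\ln\ell(\omega)$ is negative at $0$ and positive at $1/2$. Let $\omega\in(0,1/2)$ be a root, and take $\mu_0=1$, $\kappa_0=0$ and $\tau=\gamma/\ell(\omega)$. Then $b(0)=\gamma(0)=0$, where the zero vector is a $1$-proxy. At time $\tau$ we have $\mu=\ell(\omega)$, so again $(b(\tau),\gamma(\tau))=(b,\gamma)$. Lemma 11 gives a proxy with parameter $e^{-\tau}=\ell(\omega)^{1/\omega}=\sigma(\lambda,1/\omega)$.

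*The estimate.* The parameters above depend only on $c$ and $\lambda$, and are computed once. Estimate each of $a$ and $d$ by drawing $r$ uniformly from $[0,1]$ and applying (F3). This gives an unbiased estimate $\hat v^0\in[0,M]^N$ of the initial proxy. If $\tau>0$, draw $r\in[0,\tau]$ with density proportional to $e^r$, and use (F3) to form an estimate $\hat u$ of $u(r)$. The vector
$$\hat v=e^{-\tau}\hat v^0+(1-e^{-\tau})\hat u$$
has mean $v$, lies in $[0,M]^N$, and costs at most $3(N+1)$ queries. ∎

## Appendix B. Proof of Proposition 5

Here we write $\ell=1-\lambda c-(1-\lambda)/s$. For $\lambda\in(0,1)$ and $s\ge1$,
$$\partial_s\ln\sigma=\ln\ell+\frac{1-\lambda}{s\ell},\qquad\partial_s^2\ln\sigma=-\frac{(1-\lambda)^2}{s^3\ell^2}<0.\tag{11}$$
This log-concavity and the value $\lambda_0$ also appear in Filmus et al. (2025).

*Part 1.* Since $\lambda_\star c=p^2$ and $1-\lambda_\star=2pq$, we have $\sigma(\lambda_\star,1)=\sigma(\lambda_\star,2)=q^2$. By strict concavity, $\partial_s\ln\sigma(\lambda_\star,s)<0$ for all $s\ge2$. Hence $\sigma^*(\lambda_\star)=q^2$, and the objective in (5) at $\lambda_\star$ equals $p^2+2pq\theta=c+2pq(\theta-c)$.

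Now let $c\ge1/2$. For $\lambda\ge\lambda_\star$, the bound $\sigma^*(\lambda)\ge\sigma(\lambda,1)$ shows that the objective is at most $\theta-\lambda(\theta-c)$, which is at most $c+2pq(\theta-c)$. For $\lambda\le\lambda_\star$, (9) gives $\sigma^*(\lambda)\ge\sigma(\lambda,2)\ge q^2$, and also $\lambda c\le p^2$. So $\lambda_\star$ is optimal.

*Part 2.* Let $c\le1/2$. The inequalities $0<-\ln(1-c)<c/(1-c)$ give $\lambda_0\in(0,1)$. For every $\lambda$, we have $\sigma^*(\lambda)\ge\sigma(\lambda,1/c)=(1-c)^{1/c}$. At $\lambda_0$, the first derivative in (11) vanishes at $s=1/c$, so equality holds. Thus $V_c(1)=\rho_c$ and
$$V_c(\theta)\ge\rho_c\theta+\lambda_0c(1-\theta).\tag{12}$$
For $c\ge1/2$, both claims about $V_c$ follow from Part 1.

*Part 3.* Let $c<1/2$. The difference
$$\sigma(\lambda,2)-\sigma(\lambda,1)=\big(\tfrac12-\lambda(\tfrac12-c)\big)^2-\lambda c$$
is strictly decreasing in $\lambda$ and vanishes at $\lambda_\star$. Therefore
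$$\sigma(\lambda,2)\ge\sigma(\lambda,1)\iff\lambda\le\lambda_\star.\tag{13}$$
Since $\partial_s\ln\sigma(\lambda_\star,2)<0$, it follows that $\sigma^*(\lambda)=\sigma(\lambda,2)$ for $\lambda$ slightly below $\lambda_\star$. By (9), the left derivative of the objective at $\lambda_\star$ is $c(1-\theta)-\theta q(1-2c)$. This is negative when $\theta>\theta_0$, so $V_c(\theta)>c+2pq(\theta-c)$. The other strict inequality follows from (12). ∎

The lower bound needs one more fact about the curve.

**Lemma 12.** *Let $c<1/2$ and $\theta\in[\theta_0,1]$. There are $\lambda\in(0,1)$ and $s\in[2,1/c]$ such that, with $\ell=1-\lambda c-(1-\lambda)/s$,*
$$\sigma^*(\lambda)=\ell^s,\qquad\theta(1-cs)\ell^{s-1}=(1-\theta)c.\tag{14}$$
*For $\theta=\theta_0$ one can take $(\lambda,s)=(\lambda_\star,2)$.*

*Proof.* The function $\sigma(\lambda_0,\cdot)$ increases on $[1,1/c]$, so (13) gives $\lambda_0\le\lambda_\star$. For $\lambda\in[\lambda_0,\lambda_\star]$, let $s(\lambda)$ maximize $\sigma(\lambda,\cdot)$ over $[2,\infty)$. These maximizers exist and lie in a common bounded interval, because $\sigma(\lambda,s)\le(1-\lambda_0c)^s$ while $\sigma(\lambda,1/c)=(1-c)^{1/c}$. They are unique by (11), so $s(\lambda)$ is continuous. By (13), $\sigma^*(\lambda)=\sigma(\lambda,s(\lambda))$.

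We have $s(\lambda_0)=1/c$ and $s(\lambda_\star)=2$. Along $s=s(\lambda)$, the continuous function $\theta(1-cs)\ell^{s-1}-(1-\theta)c$ is therefore nonpositive at $\lambda_0$. At $\lambda_\star$ it equals $\theta(1-2c)q-(1-\theta)c$, which is nonnegative, and zero if $\theta=\theta_0$. So it has a root. At a root, (14) forces $cs\le1$. ∎

## Appendix C. Proof of Theorem 8

### C.1 A function that hides a set

Let $P\subseteq[N]$ have size $n\ge2m$, and let $A\subset P$ have size $m$. Put $\bar s=n/m\ge2$ and $\omega=1/\bar s$. On $[0,1]^2$, define
$$G(x,y)=\begin{cases}1-\big(1-\omega x-(1-\omega)y\big)^{\bar s},&x-y\le\delta,\\[2pt]1-\big(1-x+(1-\omega)\delta\big)\big(1-y-\omega\delta\big)^{\bar s-1},&x-y\ge\delta.\end{cases}$$
On the line $x-y=\delta$, the three bracketed expressions share a value $\zeta$. There both pieces have value $1-\zeta^{\bar s}$ and gradient $\zeta^{\bar s-1}(1,\bar s-1)$. Thus $G$ is continuously differentiable. On each piece, both partial derivatives are nonnegative and nonincreasing in both variables, because $\bar s\ge2$. By continuity the same holds on the whole square.

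It follows that
$$g_A(S)=G\Big(\frac{|S\cap A|}m,\frac{|S\cap(P\setminus A)|}{n-m}\Big)$$
is monotone submodular. It satisfies $g_A(\emptyset)=0$, $g_A([N])=1$ and $g_A(A)\ge1-\delta$.

Let $\bar g(S)=1-(1-|S\cap P|/n)^{\bar s}$, which is monotone submodular and does not depend on $A$. Fix $S$, choose $A$ uniformly at random, and let $x,y$ be the two arguments of $G$ above. Then $\mathbb Ex=|S\cap P|/n=\omega x+(1-\omega)y$. If $g_A(S)\ne\bar g(S)$, then $x-\mathbb Ex=(1-\omega)(x-y)>\delta/2$.

The mean of $m$ samples drawn without replacement from a $\{0,1\}$-valued population exceeds its expectation by $\epsilon$ with probability at most $e^{-2m\epsilon^2}$ (Hoeffding, 1963). Hence
$$\Pr_A[g_A(S)\ne\bar g(S)]\le e^{-m\delta^2/2}.\tag{15}$$

### C.2 The instances

We choose $P$, a number $\nu\in[0,1]$, and a nonnegative linear function $\phi$ with $\phi([N])=1-\nu$, all independent of $A$. The functions $f_A=\nu g_A+\phi$ and $\bar f=\nu\bar g+\phi$ will have two properties.

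* **(H1)** For each $A$, some $k$-set $O$ has $f_A(O)\ge\theta-\delta$.
* **(H2)** Every $k$-set $S$ has $\bar f(S)\le V_c(\theta)+1/m$.

*Case 1: $c<1/2$ and $\theta\ge\theta_0$.* Here $m=k$. Take $\lambda,s,\ell$ from Lemma 12, and set $n=\lfloor sk\rfloor\in[2k,N]$ and $\nu=\theta$. Let $\phi$ spread the weight $1-\theta$ evenly outside $P$. If $cs=1$, then $\theta=1$ by (14), and we take $\phi=0$. Property (H1) holds with $O=A$.

Each element outside $P$ has weight at most $\theta\ell^{s-1}/k$. Indeed, when $cs<1$, (14) gives
$$\frac{1-\theta}{N-n}\le\frac{1-\theta}{N(1-cs)}=\frac{\theta\ell^{s-1}}k.$$
For a $k$-set $S$, put $\xi=|S\cap P|/k\le1$. For $r\ge2$, the derivative of $r\mapsto(1-\xi/r)^r$ is at most $\frac{\xi/r}{1-\xi/r}\le1$. Since $0\le s-\bar s<1/k$,
$$\bar f(S)\le\theta\Big[1-(1-\xi/s)^s+\ell^{s-1}(1-\xi)\Big]+\frac1k.$$
The bracket is concave in $\xi\in[0,s]$. It is stationary where $1-\xi/s=\ell$, that is, where $1-\xi=\lambda(1-cs)$. Using (14),
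$$\bar f(S)\le\theta(1-\sigma^*(\lambda))+\lambda c(1-\theta)+\frac1k.$$
This proves (H2). At $\theta=\theta_0$ the bound equals $c+2pq(\theta_0-c)+1/m$.

*Case 2: $c\ge1/2$ and $\theta=\theta_0=1$.* This is a smoothed form of an instance of Filmus et al. (2025). Here $m=N-k$. Take $n=2m$ and $\nu=q/p$, and let $\phi$ give weight $\nu q/m$ to each of the $k-m$ elements outside $P$. Since $k/m=p^2/q^2$, these weights sum to $1-\nu$. Property (H1) holds with $O=A\cup([N]\setminus P)$.

For a $k$-set $S$ with $\xi=|S\cap P|/m$,
$$\bar f(S)=1-\nu\big[(1-\xi/2)^2+q(\xi-1)\big].$$
The bracket has minimum $pq$, attained at $\xi=2p$. So $\bar f(S)\le1-q^2=c+2pq(\theta_0-c)$, which proves (H2).

*Case 3: $c\le\theta<\theta_0$.* Write $\theta=\beta\theta_0+(1-\beta)c$. Take the functions built for $\theta_0$, multiply them by $\beta$, and add $(1-\beta)|S|/N$. The added term equals $(1-\beta)c$ on every $k$-set, so (H1) holds. Moreover, every $k$-set has $\bar f(S)\le c+2pq(\theta-c)+1/m$. Proposition 5(1) now gives (H2).

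### C.3 Indistinguishability

Fix the random choices of the policy, and run it on the constant sequence $\bar f$. It queries or plays at most $Q+T$ sets, none of which depends on $A$. By (15), except with probability $(Q+T)e^{-m\delta^2/2}$ over $A$, the functions $f_A$ and $\bar f$ agree on all these sets.

When they agree, the run on $f_A$ is identical to the run on $\bar f$, and (H2) bounds every reward. Otherwise every reward is at most $1$. Averaging over the policy's randomness and over $A$ shows that some $A$ satisfies the claimed bound. By (H1), $f=f_A$ has the required optimum. ∎

## Appendix D. Proof of Theorem 9

We use the random ensemble from the lower bound of Sahoo et al. (2022). Let $f_t(S)=\mathbb 1(I_t\in S)$, where the $I_t$ are independent and uniform on $[N]$. Then $\mathsf{ALL}=T$, and every policy earns $cT$ in expectation.

Let $X_i$ count the rounds with $I_t=i$. Fix $m=\min\{k,N-k\}$ disjoint pairs and $k-m$ further elements. Taking the more frequent member of each pair, together with the further elements, gives
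$$\mathbb E\,\mathsf{OPT}\ge cT+\frac m2\,\mathbb E|Y|,\qquad Y=X_1-X_2.$$
The variable $Y$ is a sum of $T$ independent symmetric variables with values in $\{0,\pm1\}$. Put $\varrho=2T/N\ge1$. Then $\mathbb EY^2=\varrho$ and $\mathbb EY^4\le\varrho+3\varrho^2\le4\varrho^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt\varrho}2.$$

By Proposition 5(1), $V_c(\theta)\mathsf{ALL}\ge cT+2pq(\mathsf{OPT}-cT)$. The expected regret is therefore at least $2pq\cdot\frac m4\sqrt{2T/N}$. Finally, $2pq\ge\sqrt{c(1-c)}$, $m\ge c(1-c)N$ and $\sqrt2/4>1/3$. So some realization of the rewards satisfies the stated bound. ∎
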